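# A Short Proof that Computing the Rank Aggregation Error is #P-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of an aggregate ranking is its expected Kendall-tau distance to the unknown true ranking, given the votes. De Weerdt, Gerding and Stein showed that computing this error is #P-hard, even for votes without noise. Their reduction counts the linear extensions of a partial order on $m$ candidates by solving a system of quadratically many linear constraints. We replace this system by an explicit product of $m-1$ factors, each obtained by swapping two neighbours in one fixed ranking. The proof takes a few lines, and it avoids a degenerate case in which the original constraints do not determine the count. We also deduce hardness for complete votes under Mallows' model with any fixed rational noise parameter.

**Keywords:** Social choice theory, rank aggregation, counting complexity

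## 1. INTRODUCTION

In rank aggregation, several agents each order some of the candidates, and their votes are combined into an estimate of a true ranking of all candidates. The classical estimate is a ranking of maximum likelihood, which under Mallows' noise model [7] is what Kemeny's rule returns [10]. De Weerdt, Gerding and Stein [5] propose to judge an estimate by its *error* instead, i.e., by its expected distance to the truth. Their main complexity result [5, Theorem 2] is that computing the error of a given ranking is #P-hard, even without noise.

Their proof is a reduction from counting linear extensions. It fixes a ranking and compares its errors under different sets of votes. However, these errors are averages over different sets of rankings. The numbers of extensions therefore appear as unknown weights in linear constraints, and these constraints can be degenerate.

In this paper we compare two rankings under the *same* votes. If the rankings differ by a swap of neighbours, all pairs but one cancel, and a ratio of two numbers of extensions can be read off directly. This gives (i) a short proof of the full theorem, using at most $2(m-1)$ evaluations of the error, all specified in advance, and (ii) as a corollary, hardness for noisy complete votes. As in [5], the only outside fact needed for the theorem is that counting linear extensions is #P-hard.

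Section 2 sets out the model. Section 3 compares the two approaches on an example and then gives the proofs. Section 4 traces the ideas to earlier work, and Section 5 sums up.

## 2. MODEL

We use the model of [5]. Let $A=\{1,\dots,m\}$ be the set of candidates and $T$ the set of *rankings*, i.e., linear orders on $A$. We write $a\succ_\tau b$ if $\tau$ places $a$ above $b$. A *vote* is a linear order on a subset of $A$, and a *profile* $D$ is a list of votes. The Kendall-tau distance $K(\sigma,\tau)$ is the number of pairs that $\sigma$ and $\tau$ both rank, but in opposite orders. Let $d(\tau,D)=\sum_{\sigma\in D}K(\sigma,\tau)$.

In Mallows' model with parameter $p\in(\frac12,1]$, the likelihood of $\tau$ has a factor $p$ for each pairwise agreement with a vote and a factor $1-p$ for each disagreement. Missing candidates contribute a factor that is independent of $\tau$. The total number of agreements and disagreements is also independent of $\tau$. The likelihood, normalised to sum to one over $T$, thus satisfies

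$$\mathcal L(\tau|D)\;\propto\;\varphi^{\,d(\tau,D)},\qquad \varphi=\frac{1-p}{p}. \tag{1}$$

The error of a ranking $\pi$ is

$$\text{KT-error}(\pi,D)=\sum_{\tau\in T}K(\pi,\tau)\,\mathcal L(\tau|D).$$

Let $T_D$ be the set of rankings that agree with every vote in $D$. The model *without noise* is the case $p=1$, in which a profile $D$ can occur exactly when $T_D\neq\emptyset$. Here Equation 1 gives weight one to the rankings in $T_D$ and weight zero to all others. So without noise, *the error of $\pi$ is the average of $K(\pi,\tau)$ over $\tau\in T_D$.*

Computing the error means returning it as an exact fraction. As in [5], hardness is with respect to polynomial-time Turing reductions. We reduce from the following problem, which is #P-complete [3]: given a partial order on $A$, count its *linear extensions*, i.e., the rankings that agree with it.

## 3. COMPUTING THE ERROR

We begin with an example that motivates the reduction, although the proof does not depend on it. We then prove hardness without noise, and finally carry it over to noisy votes.

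### 3.1 Adding Votes vs. Swapping Candidates

The reduction in [5] fixes any $\pi\in T_D$ and goes through the pairs $(a,b)$ in an unspecified order. Let $e$, $e'$ and $e''$ be the errors of $\pi$ under $D$, under $D$ with the extra vote $a\succ b$, and under $D$ with the extra vote $b\succ a$. If $x$ and $x'$ count the rankings that agree with the first two of these profiles, then

$$e\,x=e'\,x'+e''\,(x-x'). \tag{2}$$

This constraint is used to compute $x$ from $x'$, which is not always possible.

EXAMPLE 1. *Let $m=4$, let $D$ consist of the votes $1\succ2$, $2\succ4$ and $1\succ4$, and assume there is no noise. Writing rankings from top to bottom, take $\pi=1234$ and $\pi'=1243$.*

| $\tau\in T_D$ | $K(\pi,\tau)$ | $K(\pi',\tau)$ | difference |
|---|---|---|---|
| 3124 | 2 | 3 | +1 |
| 1324 | 1 | 2 | +1 |
| 1234 | 0 | 1 | +1 |
| 1243 | 1 | 0 | −1 |
| average | 1 | 3/2 | 1/2 |

*For the pair $(3,4)$ we have $e=e'=e''=1$. Equation 2 then reads $x=x'+(x-x')$ and says nothing about $x$. In contrast, the last column is $+1$ exactly when $3\succ_\tau4$. Its average $\frac12$ therefore shows that three quarters of the rankings in $T_D$ place 3 above 4.*

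### 3.2 Hardness

We now apply such a swap to each pair of neighbours in a single linear extension.

THEOREM 1 ([5, Theorem 2]). *In the model without noise, computing $\text{KT-error}(\pi,D)$ for a given ranking $\pi$ and profile $D$ is #P-hard.*

PROOF. Given a partial order on $A$, sort it topologically and rename the candidates so that $\pi=(1\succ2\succ\dots\succ m)$ is a linear extension. Let $D_1$ contain the vote $a\succ b$ for each relation $a\succ b$ of the partial order. For $1\le i<m$, let $D_{i+1}$ be $D_i$ with the extra vote $i\succ i+1$, and let $\pi_i$ be $\pi$ with $i$ and $i+1$ swapped.

Write $x_i=|T_{D_i}|$. Every vote agrees with $\pi$, so $x_i\ge1$ and each $D_i$ is a valid profile without noise. The number of linear extensions is $x_1$, and $x_m=1$ because only $\pi$ agrees with all the extra votes.

The rankings $\pi_i$ and $\pi$ differ only on the pair $\{i,i+1\}$. Hence, for every ranking $\tau$,

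$$K(\pi_i,\tau)-K(\pi,\tau)=\begin{cases}+1&\text{if } i\succ_\tau i+1,\\-1&\text{otherwise.}\end{cases} \tag{3}$$

Of the $x_i$ rankings in $T_{D_i}$, exactly $x_{i+1}$ fall under the first case. Averaging over $T_{D_i}$ gives

$$\Delta_i:=\text{KT-error}(\pi_i,D_i)-\text{KT-error}(\pi,D_i)=\frac{2x_{i+1}}{x_i}-1.$$

In particular $1+\Delta_i>0$, and

$$x_1=\prod_{i=1}^{m-1}\frac{x_i}{x_{i+1}}=\prod_{i=1}^{m-1}\frac{2}{1+\Delta_i}. \tag{4}$$

Each error is a fraction of value at most $m^2$ with denominator at most $m!$. So Equation 4 yields the number of linear extensions in polynomial time from $2(m-1)$ evaluations of the error. □

The proof uses only votes on two candidates. It also shows that the problem remains hard when the given ranking must agree with every vote, and is thus Kemeny optimal. Indeed, $\pi$ always lies in $T_{D_i}$. So does $\pi_i$, unless $D_i$ already contains the vote $i\succ i+1$. In that case $x_i/x_{i+1}=1$, and the two evaluations can be skipped.

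### 3.3 Noisy and Complete Votes

Theorem 1 is the full hardness result of [5]. As an addition, we show that it extends to a fixed amount of noise, even when no candidate is missing from any vote.

COROLLARY 1. *For every fixed rational $p\in(\frac12,1)$, computing the error is #P-hard, even if all votes are complete.*

PROOF. Let $\pi$ be a ranking and $D$ a profile of two-candidate votes with $T_D\ne\emptyset$. By the proof of Theorem 1, it suffices to compute the error $e$ of $\pi$ under $D$ without noise.

Form $D'$ by replacing each vote $a\succ b$ with $t$ copies of each of

$$a\succ b\succ c_1\succ\dots\succ c_{m-2}\qquad\text{and}\qquad c_{m-2}\succ\dots\succ c_1\succ a\succ b,$$

where $c_1,\dots,c_{m-2}$ are the other candidates. On each pair other than $\{a,b\}$, every ranking disagrees with exactly one of these two votes. Thus $d(\tau,D')-2t\,d(\tau,D)$ does not depend on $\tau$, and $\mathcal L(\tau|D')\propto\varphi^{2t\,d(\tau,D)}$.

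These weights equal one on $T_D$ and are at most $\varphi^{2t}$ elsewhere. So the rankings outside $T_D$ have total probability at most $m!\,\varphi^{2t}$, and conditional on $T_D$ the distribution is uniform. All distances lie between $0$ and $m^2$, so the error with noise parameter $p$ satisfies

$$|\text{KT-error}(\pi,D')-e|\le m^2\,m!\,\varphi^{2t}.$$

Since $\varphi<1$ is fixed, we can choose $t=O(m\log m)$ so that this is below $1/(2(m!)^2)$.

Given a rational $\alpha$ and a positive integer $M$ in binary, at most one fraction with denominator at most $M$ is at distance less than $1/(2M^2)$ from $\alpha$. If it exists, the continued fraction method finds it in polynomial time [9, Chapter 6]. Taking $\alpha=\text{KT-error}(\pi,D')$ and $M=m!$ gives $e$. □

## 4. RELATED WORK

The closest work is that of de Weerdt et al. [5], which contains the only earlier proof of Theorem 1 that we know of. We keep their source problem, their encoding of a partial order by two-candidate votes, and their idea of adding votes until one extension remains. The elementary identity in Equation 3 also occurs in their paper, in the analysis of local search [5, Section 3.3], but they do not use it for hardness. Our contribution is to apply it along one linear extension, which replaces their constraint system by Equation 4.

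We do not rely on the conclusion of that analysis [5, Theorem 3], namely that the majority order of two neighbours always has the smaller error. It does not hold as stated. Take the profile of [5, Example 2], with votes $abc$, $abc$, $cab$, $cab$ and $bca$, and any $p\in(\frac12,1)$. By Equation 1, the rankings with $b\succ c$ have total weight $\varphi^6+\varphi^8+\varphi^9$, while those with $c\succ b$ have the larger weight $\varphi^6+\varphi^7+\varphi^9$. By Equation 3, $acb$ has a smaller error than $abc$, although a majority prefers $b$ to $c$.

Writing a count as a telescoping product of probabilities is the standard self-reducibility argument [6], and Brightwell and Winkler [3] use it for linear extensions. They also prove that it is #P-hard to compute the probability that one element precedes another in a random linear extension [3, Section 5]; see also the survey [4]. Together with Equation 3, that result would imply Theorem 1, but it would leave the counting reduction inside the citation. Our proof includes this step. Using the consecutive pairs of $\pi$ keeps it short, because these pairs are known in advance, are already neighbours, and together determine $\pi$. For the hardness of counting linear extensions itself, Arenas et al. [1] have recently given an elementary proof.

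In social choice, Azari Soufiani et al. [2] study the expected loss under Mallows' model with complete votes. They prove $\mathsf{P}^{\mathsf{NP}}_{\|}$-hardness for selecting a winner under a 0–1 loss, which is a different problem from ours. Corollary 1 borrows their device of copying votes to suppress noise, together with McGarvey's pairs of almost opposite votes [8].

## 5. CONCLUSIONS

The number of linear extensions of a partial order is an explicit product of $m-1$ factors, each determined by the difference of two rank aggregation errors. This identity proves that computing the error is #P-hard without noise, even for Kemeny optimal rankings, and hardness for noisy complete votes follows. The reduction needs the value of the error. It therefore does not answer the question raised in [5] of whether *finding* a ranking of minimum error is #P-hard.
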